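# On the Data Complexity of Answering Disconnected Linear Monadic Datalog Queries with LTL Operators: A Dense Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear monadic datalog queries with the LTL operators $\bigcirc/\bigcirc^-$ (next/previous moment). Artale, Gnatenko, Ryzhikov and Zakharyaschev proved that, for data complexity, every *connected* query of this kind is in $\mathsf{AC}^0$, in $\mathsf{ACC}^0\setminus\mathsf{AC}^0$, $\mathsf{NC}^1$-complete or $\mathsf L$-hard. They left disconnected queries open. We show that these have a dense hierarchy of further complexities. For every rational $0<\alpha<1$, we construct a query, with unary predicates only, for which the optimal depth of polynomial-size unbounded fan-in circuits is $\Theta((\log n)^\alpha)$. Under non-uniform $\mathsf{AC}^0$ reductions, these queries form a chain ordered like the rationals. Unconditionally, none of them is in $\mathsf{AC}^0$, none is hard for $\mathsf{NC}^1$, $\mathsf L$ or any $\mathrm{MOD}_m$ problem, and none is equivalent to a connected $\bigcirc/\bigcirc^-$-query. None is in $\mathsf{ACC}^0$ either, unless $\mathsf{NC}^1$ has quasipolynomial-size $\mathsf{ACC}^0$ circuits.

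## 1 Introduction

We look at monadic datalog over timestamped data, where rule bodies may refer to the next and the previous moment by means of $\bigcirc$ and $\bigcirc^-$. As in [2], the linear fragment of this language is denoted by $\mathit{datalog}^{\bigcirc}_{lm}$. We allow rules to be *disconnected*, so a rule may relate two objects that have nothing in common except the current moment.

**Example 1.** The facts $\mathit{Depot}(c,t)$ and $\mathit{Home}(c,t)$ say that, at time $t$, courier $c$ is at the depot or at the home of an addressee. A parcel may change hands when two couriers meet at the depot. The following program finds the couriers whose parcel can still be delivered:

$$
\begin{aligned}
&\mathit{Del}(X)\leftarrow \mathit{Home}(X),\qquad \mathit{Del}(X)\leftarrow \bigcirc \mathit{Del}(X),\\
&\mathit{Del}(X)\leftarrow \mathit{Depot}(X)\wedge \mathit{Depot}(Y)\wedge \mathit{Del}(Y).
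\end{aligned}
$$

The last rule is disconnected. A courier who visits the depot twice acts as an edge between two moments, so the query is $\mathsf{NL}$-complete. Now let the depot store parcels, by replacing the last rule with

$$
\begin{aligned}
&\mathit{Del}(X)\leftarrow \mathit{Depot}(X)\wedge \mathit{Collects}(Y),\qquad \mathit{Collects}(X)\leftarrow\bigcirc \mathit{Collects}(X),\\
&\mathit{Collects}(X)\leftarrow \mathit{Depot}(X)\wedge \mathit{Del}(X).
\end{aligned}
$$

One handover now suffices, and the query is in $\mathsf{AC}^0$. ⊣

Our question is which data complexities lie between such extremes. For the two ingredients of the language, the answer is known. A plain linear monadic datalog query is in $\mathsf{AC}^0$ or $\mathsf L$-hard, and the automata of Cosmadakis, Gaifman, Kanellakis and Vardi [7] decide boundedness whether or not the rules are connected. A plain LTL query defines a regular language, and so is in $\mathsf{AC}^0$, in $\mathsf{ACC}^0\setminus\mathsf{AC}^0$ or $\mathsf{NC}^1$-complete [3, 12].

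Artale, Gnatenko, Ryzhikov and Zakharyaschev [2] showed that connected $\mathit{datalog}^{\bigcirc}_{lm}$-queries combine these two pictures. Each such query is either $\mathsf L$-hard or equivalent to a regular language under $\mathsf{AC}^0$ reductions. They observed that their automata do not extend to disconnected rules, and asked for a new characterisation of that case [2, Section 6, question 3].

We show that the classification itself changes. Our results are the following, where circuits and reductions are non-uniform.

- For every rational $0<\alpha<1$, there is a $\mathit{datalog}^{\bigcirc}_{lm}$-query $Q_\alpha$, with unary predicates only, for which the optimal depth of polynomial-size circuits is $\Theta((\log n)^\alpha)$.
- $Q_\alpha$ is $\mathsf{AC}^0$-reducible to $Q_\beta$ if and only if $\alpha\le\beta$.
- No $Q_\alpha$ is in $\mathsf{AC}^0$, and no $\mathrm{MOD}_m$ problem is $\mathsf{AC}^0$-reducible to it. Hence $Q_\alpha$ is neither $\mathsf{NC}^1$-hard nor $\mathsf L$-hard, and it is not equivalent to any connected $\mathit{datalog}^{\bigcirc}_{lm}$-query.
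- No $Q_\alpha$ is in $\mathsf{ACC}^0$, unless $\mathsf{NC}^1$ has quasipolynomial-size $\mathsf{ACC}^0$ circuits.

The first three items need no complexity-theoretic assumption. Thus the split into a datalog part and an LTL part, found in [2], depends on connectedness, although disconnected rules cause no such trouble in either dimension alone.

Problems of depth $(\log n)^\alpha$ are easy to invent by padding: take a suitable problem with a parameter $k$, and reject the inputs with $k>(\log n)^\alpha$. The difficulty is to make a linear monadic program do this. The program is monotone, and its derivations remember just one object and one moment. It has no evident means of measuring $k$ or $\log n$.

Our queries never measure them. A derivation passes through a sequence of ladders, and it may always climb down. The parameter $k$ is the number of rungs that it cannot climb up. Each ladder must come with a solution of the Towers of Hanoi puzzle whose discs are tuples of rungs. Checking this solution would require comparing the rungs of two discs. Instead, the data states the outcome of every comparison, and the program uses these statements as shortcuts in the ladder. A true statement gives a useless shortcut. A false one makes the rungs involved passable. On the remaining rungs the solution is legal, and legal solutions are long, so few rungs remain.

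Three ingredients come from earlier work. The correspondence between the width of a maze and the depth of a circuit is due to Barrington, Lu, Miltersen and Skyum [4]. Our Lemmas 4 and 5 are versions of it for order-preserving maps and growing width. The length of Hanoi solutions was determined, to the precision we need, by Chen and Shen [6]. Accepting as soon as the data is visibly malformed is a standard device, used in [2, 7].

Section 2 fixes notation and quotes the results we use. Section 3 states the main theorem and reduces it to an equivalence between $Q_\alpha$ and a problem about order-preserving maps. Section 4 develops the Hanoi certificates, and Section 5 builds the queries. Section 6 lists open questions. Three proofs are placed in the appendix.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are binary.

### 2.1 Temporal Datalog

We use the semantics of [2], but need only unary predicates. A *temporal database* $\mathcal D$ is a finite set of facts $A(o,t)$, where $o$ is an object and $t\in\mathbb Z$ is a *moment*. We say that $o$ *has $A$ at $t$*. A *rule* has the form

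$$C(X)\leftarrow \bigcirc^{k_1}A_1(Z_1)\wedge\dots\wedge\bigcirc^{k_s}A_s(Z_s),$$

where $k_i\in\mathbb Z$ and $X$ is one of the $Z_i$. The atom $\bigcirc^kA(o)$ holds at $t$ if $A(o)$ holds at $t+k$. A *program* $\pi$ is a finite set of rules. Predicates in rule heads are *IDBs*, and the others are *EDBs*. The program is *linear* if each body has at most one IDB atom. A rule is *connected* if the Gaifman graph of its body is connected. For unary predicates, this means that the rule has a single variable.

Rules hold at every $t\in\mathbb Z$. A pair $(d,\ell)$ is an *answer* to the query $(\pi,G)$ over $\mathcal D$ if $G(d)$ holds at $\ell$ in the least model of $\pi$ and $\mathcal D$. We identify a query with its answering problem.

An instance *of size $n$* has at most $n$ objects and $n$ consecutive moments. It is given by one bit for each possible fact, together with $d$ and $\ell$. As in [2], time is therefore in unary.

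### 2.2 Circuits and Reductions

Circuits and formulas have unbounded fan-in AND and OR gates, with negations at the inputs. Circuit families are non-uniform. We write $A\le B$ if $A$ has constant-depth polynomial-size circuits with oracle gates for $B$. Hardness and equivalence refer to $\le$. A *projection* is a many-one reduction in which every output bit is a constant or a literal. Properties of databases definable in the two-sorted first-order logic $\mathrm{FO}(<)$ are in $\mathsf{AC}^0$ [11].

The problem $\mathrm{MOD}_m$ asks whether the sum of the input bits is divisible by $m$. The *average sensitivity* of a Boolean function is the expected number of bits of a uniformly random input whose flip changes the value. We use the following results.

**(F1)** There is a constant $C$ such that a function computed by a circuit of depth $d$ and size $s\ge2$ has average sensitivity at most $(C\log s)^d$. This is due to Boppana [5], building on Håstad [10]; see also [13, Theorem 2].

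**(F2)** For each constant $c$, the tests $x_1+\dots+x_n\ge k$ with $k\le(\log n)^c$ have circuits of polynomial size and of depth depending only on $c$ [1, 8].

**(F3)** For distinct primes $p,p'$, the problem $\mathrm{MOD}_{p'}$ has no constant-depth quasipolynomial-size circuits with $\mathrm{MOD}_p$ gates [14].

**(F4)** Every connected $\mathit{datalog}^{\bigcirc}_{lm}$-query, with EDBs of any positive arity, is $\mathsf L$-hard or equivalent to a regular language [2, Section 5]. If a regular language $R$ is not in $\mathsf{AC}^0$, then $\mathrm{MOD}_m\le R$ for some $m\ge2$ [3].

### 2.3 The Towers of Hanoi

There are $N$ linearly ordered discs and $q+2$ pegs, where $q\ge1$. A disc may move from peg $g$ to peg $h$ if every other disc on $g$ or $h$ is larger. Let $H_q(N)$ be the least number of moves that transfer all discs from peg 1 to peg 2.

Let $m$ be the largest integer with $\binom{m+q-1}{q}<N$. Chen and Shen [6] proved that $H_q(N)\ge2^{m-1}$, and the Frame–Stewart algorithm gives $H_q(N)\le N2^m$. Both bounds are recalled in [9, Theorem 1 and equation (2)]. Since $(m/q)^q<N\le\binom{m+q}{q}\le(m+1)^q$, we obtain

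$$2^{N^{1/q}-2}\ \le\ H_q(N)\ \le\ N\cdot2^{qN^{1/q}}.\tag{1}$$

## 3 A Dense Hierarchy for Disconnected Queries with $\bigcirc$

**Theorem 2.** *For every rational $0<\alpha<1$, there is a $\mathit{datalog}^{\bigcirc}_{lm}$-query $Q_\alpha$, with unary predicates only, such that:*

1. *$Q_\alpha$ has polynomial-size circuits of depth $O((\log n)^\alpha)$;*
2. *for some $\varepsilon>0$, every polynomial-size circuit family for $Q_\alpha$ has depth at least $\varepsilon(\log n)^\alpha$ for all sufficiently large $n$.*

**Corollary 3.** *Let $0<\alpha,\beta<1$ be rational.*

1. *$Q_\alpha\le Q_\beta$ if and only if $\alpha\le\beta$.*
2. *There is no $m\ge2$ with $\mathrm{MOD}_m\le Q_\alpha$. In particular, $Q_\alpha$ is neither $\mathsf{NC}^1$-hard nor $\mathsf L$-hard.*
3. *$Q_\alpha$ is not equivalent to any regular language or any connected $\mathit{datalog}^{\bigcirc}_{lm}$-query.*
4. *$Q_\alpha$ is not in $\mathsf{AC}^0[p]$ for any prime $p$. It is not in $\mathsf{ACC}^0$ unless every language in $\mathsf{NC}^1$ has quasipolynomial-size $\mathsf{ACC}^0$ circuits.*

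The proof goes through the following problem. An input of $\mathrm{Relay}_{m,k}$ consists of relations $E_1,\dots,E_m\subseteq[k]^2$, given as bit matrices. The question is whether there are pairs $(x_i,y_i)\in E_i$ such that

$$x_1=1\qquad\text{and}\qquad x_{i+1}\le y_i\ \text{ for all } i<m.$$

Each $E_i$ defines an order-preserving map on $\{0,\dots,k\}$ by

$$f_i(x)=\max\big(\{0\}\cup\{y\mid (x',y)\in E_i\text{ for some }x'\le x\}\big).$$

By induction, $f_i\circ\dots\circ f_1(1)$ is the largest possible value of $y_i$, or $0$ if there is none. So the input is positive exactly when $f_m\circ\dots\circ f_1(1)\ge1$.

We write $\mathrm{Relay}_\alpha$ for the family of problems $\mathrm{Relay}_{m,k}$ with $m\ge2$ and $k=\lceil(\log m)^\alpha\rceil$, and call $m$ its *parameter*. If $m\le m'$ and $k\le k'$, then $\mathrm{Relay}_{m,k}$ is a projection of $\mathrm{Relay}_{m',k'}$: append identity relations. We call this *padding*. Padding $m$ to a fixed power of $m$ absorbs any constant factor in $k$.

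The number $k$ plays the role of depth. The next two lemmas are proved in Appendix A.

**Lemma 4.** *$\mathrm{Relay}_{m,k}$ has circuits of depth $O(k)$ and size $(mk)^{O(1)}$.*

**Lemma 5.** *A function computed by a formula of depth $D$ with $s$ nodes is a projection of $\mathrm{Relay}_{2s+1,\,D+3}$.*

Sections 4 and 5 establish the following.

**Theorem 6.** *For every rational $\alpha>0$, there is a $\mathit{datalog}^{\bigcirc}_{lm}$-query $Q_\alpha$, with unary predicates only, such that $Q_\alpha$ reduces to $\mathrm{Relay}_\alpha$ by a many-one $\mathsf{AC}^0$ reduction, and $\mathrm{Relay}_\alpha$ reduces to $Q_\alpha$ by a polynomial-size projection.*

**Proof of Theorem 2.** The first claim follows from Theorem 6 and Lemma 4.

For the second, take a large $N$, and put $D=\lfloor(\log N)^\alpha\rfloor$ and $b=\lfloor(\log N)^{1-\alpha}\rfloor$. The parity of $b$ bits and its negation both have DNFs with $2^{b-1}$ terms. Nesting these DNFs $D$ times gives a formula for the parity of $b^D$ bits. It has depth $2D$ and at most $4^{bD}\le N^2$ nodes.

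By Lemma 5, padding and Theorem 6, this parity function is a projection of $Q_\alpha$ on instances of any size $n\ge N^c$, where $c$ depends only on $\alpha$. Given a large $n$, take $N=\lfloor n^{1/c}\rfloor$.

The parity of $b^D$ bits has average sensitivity $b^D$. If $Q_\alpha$ has a circuit of size $n^{O(1)}$ and depth $d$, then (F1) gives $b^D\le(C'\log N)^d$, with $C'$ depending only on $\alpha$ and the circuit family. Therefore

$$d\ \ge\ \frac{D\log b}{\log(C'\log N)}\ =\ (1-\alpha-o(1))\,D .$$

Since $D=(1-o(1))\,c^{-\alpha}(\log n)^\alpha$, the claim follows. ∎

**Proof of Corollary 3.** Substituting circuits for oracle gates shows that every problem $A\le Q_\beta$ has polynomial-size circuits of depth $O((\log n)^\beta)$.

(1) If $\alpha\le\beta$, use Theorem 6 and padding. If $\alpha>\beta$, a reduction would contradict Theorem 2.

(2) For large $n$, at least a $1/(2m)$ fraction of the inputs have sum divisible by $m$. At such an input every bit is sensitive. So $\mathrm{MOD}_m$ has average sensitivity at least $n/(2m)$. By (F1), its polynomial-size circuits need depth $\Omega(\log n/\log\log n)$, which exceeds $O((\log n)^\alpha)$. Finally, $\mathrm{MOD}_2\in\mathsf{NC}^1\subseteq\mathsf L$.

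(3) By (F4), each of these problems is in $\mathsf{AC}^0$ or is hard for some $\mathrm{MOD}_m$. Theorem 2 and (2) exclude both for $Q_\alpha$.

(4) A language in $\mathsf{NC}^1$ has formulas of polynomial size and depth $O(\log n)$. By Lemma 5 and padding, it is a projection of $\mathrm{Relay}_\alpha$ with parameter $2^{O((\log n)^{1/\alpha})}$. So constant-depth polynomial-size circuits for $Q_\alpha$ with $\mathrm{MOD}_m$ gates yield quasipolynomial-size circuits of the same kind for all of $\mathsf{NC}^1$. For prime $m$, this contradicts (F3). ∎

## 4 Ladders and Their Certificates

Fix positive integers $q,r$ with $\alpha=q/r$. We use the following unary EDB predicates:

- *labels*: $\mathit{Begin}$, $\mathit{Sep}$, $\mathit{End}$, $\mathit{Rung}$, $\mathit{Rank}_i$ for $i\in[r]$, and $\mathit{Move}_{g,h}$ for distinct $g,h\in[q+2]$;
- *signs*: $\mathit{Sign}_\sigma$ for $\sigma\in\{-1,0,1\}^r$;
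- *markers*: $\mathit{Anchor}$ and $P_1,\dots,P_r$;
- two further predicates, $\mathit{Src}$ and $\mathit{Tgt}$.

A moment *has label* $\lambda$ if some object has $\lambda$ at that moment. Moments labelled $\mathit{Begin}$, $\mathit{Sep}$ or $\mathit{End}$ are *boundaries*. If $o$ has $\mathit{Sign}_\sigma$ at $t$, we call $\sigma$ its *sign vector* at $t$.

A database is *clean* if no moment has two labels, no object has two sign vectors at one moment, and no object has the same marker at two moments. In this section all databases are clean.

### 4.1 Levels and Links

A *block* is an interval of moments that starts with a moment labelled $\mathit{Begin}$ or $\mathit{Sep}$ and ends with one labelled $\mathit{Sep}$ or $\mathit{End}$. The labels in between must spell a word in

$$\mathit{Rung}^+\ \cdot\ \mathit{Rank}_1\,\{\mathit{Rank}_i\mid i\in[r]\}^*\ \cdot\ \{\mathit{Move}_{g,h}\mid g\ne h\}^*.$$

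The moments of these three parts are the *rungs*, the *index points* and the *play points* of the block. Its *levels* are its opening boundary and its rungs. For every rung $x$, there is a *descent* from level $x$ to level $x-1$.

Informally, the markers $P_1,\dots,P_r$ attach a tuple of rungs to an object. Every index or play point also stands for a tuple of rungs. A sign vector claims to be the result of comparing the two tuples coordinatewise. The following definition puts these claims to use.

Let $i\in[r]$. Suppose that objects $o,o'$ have $P_i$ at rungs $p,p'$ of the block, and have sign vectors $\sigma,\sigma'$ at one and the same index or play point of the block.

- If $\sigma_i>\sigma_i'$, there is a *link* from level $p-1$ to level $p'$.
- If $\sigma_i=\sigma_i'=0$, there are links from $p$ to $p'$ and from $p-1$ to $p'-1$.

A rung $x$ is *open* if some link leads from a level $u<x$ to a level $v\ge x$. Otherwise it is *closed*. The *height* $\mathrm{ht}(u)$ of a level $u$ is one plus the number of closed rungs $x\le u$ of the block.

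**Lemma 7.** *In a block, level $v$ is reachable from level $u$ by descents and links if and only if $\mathrm{ht}(v)\le\mathrm{ht}(u)$.*

**Proof.** Descents do not increase the height. Neither do links, since an upward link passes only open rungs.

Conversely, if $v\le u$, use descents. If $v>u$ and $\mathrm{ht}(v)\le\mathrm{ht}(u)$, then every rung $x$ with $u<x\le v$ is open. To get from $x-1$ to $x$, descend to the source of a link that opens $x$, follow the link, and descend to $x$. ∎

Claims that involve a closed rung are true.

**Lemma 8.** *Let $i,p,p',\sigma,\sigma'$ be as in the definition of links, and suppose that $p$ or $p'$ is closed. If $\sigma_i>\sigma'_i$, then $p>p'$. If $\sigma_i=\sigma'_i=0$, then $p=p'$.*

**Proof.** If $\sigma_i>\sigma'_i$ and $p\le p'$, the link from $p-1$ to $p'$ opens both $p$ and $p'$.

Suppose that $\sigma_i=\sigma'_i=0$ and $p\neq p'$. By symmetry, let $p<p'$. Then the link from $p$ to $p'$ opens $p'$, and the link from $p-1$ to $p'-1$ opens $p$. ∎

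### 4.2 Probes and Discs

For $i\in[r]$, cut the sequence of index points just before each point labelled $\mathit{Rank}_j$ with $j\le i$. The pieces are the *$i$-segments*. The whole sequence is the only *$0$-segment*. Thus each $(i-1)$-segment is partitioned into $i$-segments, and the $r$-segments are single points.

A *probe* for a rung $x$ is an object that has $\mathit{Anchor},P_1,\dots,P_r$ at $x$ and satisfies the following condition.

**(P)** For each $i\in[r]$, every $(i-1)$-segment contains an $i$-segment at all of whose points the object has a sign vector with $i$-th entry $0$.

Next, consider an object that has a sign vector at every play point. It *moves* at a play point if its vector there is zero. It starts on peg 1, and it is on peg $h$ after moving at a point labelled $\mathit{Move}_{g,h}$. Such an object is a *disc* for an index point $t$ if the following conditions hold.

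**(D1)** It has $\mathit{Anchor}$ and the zero vector at $t$, and it has each $P_i$ at some rung of the block.

**(D2)** If it moves at a point labelled $\mathit{Move}_{g,h}$, then it is on peg $g$ just before that point.

**(D3)** If it does not move at a point labelled $\mathit{Move}_{g,h}$ but is on peg $g$ or $h$, then the first non-zero entry of its vector there is $1$.

**(D4)** It ends on peg 2.

A block is *certified* if every rung has a probe and every index point has a disc. Each of these conditions inspects one object at a time. Together with the links, they nevertheless bound the number of closed rungs.

**Lemma 9.** *A certified block with $k\ge1$ closed rungs has at least $H_q(k^r)$ play points. Hence, in an instance of size $n$, a certified block has at most $(\log n+2)^\alpha$ closed rungs.*

**Proof.** We first find a disc for every tuple $\bar x=(x_1,\dots,x_r)$ of closed rungs. For $i=1,\dots,r$ in turn, apply (P) to a probe for $x_i$. This gives an $i$-segment, inside the $(i-1)$-segment chosen before, on which the $i$-th sign of that probe is $0$.

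The last segment is a single index point $t$. Let $o_{\bar x}$ be a disc for $t$. At $t$, both $o_{\bar x}$ and the probe for $x_i$ have $i$-th sign $0$. As $x_i$ is closed, Lemma 8 shows that $o_{\bar x}$ has $P_i$ at $x_i$.

Order the $k^r$ objects $o_{\bar x}$ lexicographically by their tuples. Suppose that $o_{\bar x}$ moves at a play point labelled $\mathit{Move}_{g,h}$. Let $\bar y\ne\bar x$ be another tuple of closed rungs, and let $\sigma$ be the sign vector of $o_{\bar y}$ at this point. Apply Lemma 8 to the two objects, in both orders and for each coordinate. It gives

$$\sigma_i=\operatorname{sgn}(y_i-x_i)\qquad\text{for all } i\in[r].$$

So $\sigma\ne0$, and $o_{\bar y}$ does not move. If $o_{\bar y}$ is on peg $g$ or $h$, then $\bar y$ is lexicographically larger than $\bar x$ by (D3). By (D2), the object $o_{\bar x}$ leaves peg $g$.

Thus at each play point at most one of the chosen objects moves, and its move is legal. All of them start on peg 1 and, by (D4), end on peg 2. So there are at least $H_q(k^r)$ play points. By (1), we get $n\ge2^{k^{r/q}-2}$, that is, $k\le(\log n+2)^{\alpha}$. ∎

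The bound is attained up to a constant factor.

**Lemma 10.** *For every $k\ge1$, there is a clean database with $2^{O(k^{1/\alpha})}$ moments and objects that consists of one certified block with $k$ rungs, all of them closed.*

**Proof.** Identify the rungs with $1,\dots,k$. We give each index and play point a *key* in $[k]^r$.

The keys of the index points enumerate $[k]^r$ lexicographically. The first point has label $\mathit{Rank}_1$. Each later point has label $\mathit{Rank}_i$, where $i$ is the first coordinate in which its key differs from the previous key. The $i$-segments are then the maximal runs of keys that agree in the first $i$ coordinates.

The play points list an optimal Hanoi solution for the discs $[k]^r$, ordered lexicographically. The key of a play point is the disc that is moved there. One extra object carries all the labels.

For each $\bar x\in[k]^r$, take an object with $P_i$ at rung $x_i$ for all $i$, and with $\mathit{Anchor}$ at the index point with key $\bar x$. For each rung $x$, take another object with $\mathit{Anchor}$ and all the $P_i$ at $x$. If one of these objects has its markers $P_1,\dots,P_r$ at $p_1,\dots,p_r$, give it the sign vector

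$$\big(\operatorname{sgn}(p_1-z_1),\dots,\operatorname{sgn}(p_r-z_r)\big)$$

at every point with key $\bar z$. The objects of the first kind satisfy (D1)–(D4), and those of the second kind satisfy (P).

In the definition of links, $\sigma_i>\sigma_i'$ now implies $p>p'$, and $\sigma_i=\sigma_i'=0$ implies $p=p'$. So no link leads upwards, and every rung is closed. The size bound follows from (1) with $N=k^r$. ∎

For example, let $q=1$, $r=2$ and $k=2$. The block has two rungs, then four index points labelled $\mathit{Rank}_1,\mathit{Rank}_2,\mathit{Rank}_1,\mathit{Rank}_2$, and then the 15 moves of the three-peg solution for four discs.

## 5 Queries for the Relay Problem

We now chain blocks together and prove Theorem 6.

In a clean database, a *frame at $\ell$* is a sequence of blocks $B_1,\dots,B_m$, each starting at the moment where the previous one ends. The block $B_1$ starts at $\ell$, which is labelled $\mathit{Begin}$. The block $B_m$ ends at a moment $e$ labelled $\mathit{End}$. There is at most one frame at $\ell$. We regard $e$ as the only level of a further block $B_{m+1}$, with $\mathrm{ht}(e)=1$.

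There is an *arrow* from a level $u$ of $B_j$ to a level $v$ of $B_{j+1}$ if some object has $\mathit{Src}$ at $u$ and $\mathit{Tgt}$ at $v$. The frame is *passable* if $e$ is reachable from $\ell$ by descents, links and arrows.

**Lemma 11.** *There is a $\mathit{datalog}^{\bigcirc}_{lm}$-query $Q_\alpha$, with unary predicates only, such that $(d,\ell)$ is an answer over $\mathcal D$ if and only if $\mathit{Begin}(d,\ell)\in\mathcal D$ and one of the following holds:*

- *$\mathcal D$ is not clean;*
- *$\mathcal D$ is clean and has a passable frame at $\ell$, all of whose blocks are certified.*

The program is given in Appendix B. It uses disconnected rules to read labels and to change objects. To check that *every* rung and index point has a witness, a derivation visits these points one by one. At each of them it picks an object, inspects that object along the block, and finds its way back by the object's unique $\mathit{Anchor}$.

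**Proof of Theorem 6.** *From $Q_\alpha$ to $\mathrm{Relay}_\alpha$.* Consider an instance of size $n$.

Cleanness, blocks, segments, probes, discs, links, closed rungs and arrows are all definable in $\mathrm{FO}(<)$. For discs, note that the current peg is determined by the last earlier move. Frames are definable too: apart from its first and last label, a frame is described by the pairs of labels allowed at adjacent moments.

So an $\mathsf{AC}^0$ circuit can evaluate every condition of Lemma 11 except passability. If these conditions settle the answer, it outputs a fixed positive or negative instance.

Otherwise, there is a frame $B_1,\dots,B_m$ at $\ell$ whose blocks are certified. By Lemma 9, all heights are at most

$$K=\lfloor(\log n+2)^\alpha\rfloor+1 .$$

By (F2), they can be computed in $\mathsf{AC}^0$. We output one relation $E_t\subseteq[K]^2$ for each of the $n$ moments $t$, in temporal order. If $t$ is the closing boundary of a block $B_j$ of the frame, then

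$$E_t=\{(\mathrm{ht}(u),\mathrm{ht}(v))\mid\text{there is an arrow from level $u$ of $B_j$ to level $v$ of $B_{j+1}$}\}.$$

For every other $t$, the relation $E_t$ is the identity. Indexing by moments avoids having to count the blocks.

By Lemma 7, the frame is passable if and only if there are arrows $u_j\to v_j$ from $B_j$ to $B_{j+1}$, for $j\in[m]$, such that

$$\mathrm{ht}(u_1)=1\qquad\text{and}\qquad\mathrm{ht}(u_{j+1})\le\mathrm{ht}(v_j)\ \text{ for all }j<m.$$

Identity relations do not affect the answer. So this holds exactly when the $E_t$ form a positive instance of $\mathrm{Relay}_{n,K}$. Padding turns it into an instance of $\mathrm{Relay}_\alpha$ with parameter $n^{O(1)}$.

*From $\mathrm{Relay}_\alpha$ to $Q_\alpha$.* Let $E_1,\dots,E_m\subseteq[k]^2$, where $k=\lceil(\log m)^\alpha\rceil$. Form a frame at $0$ from $m$ copies of the block of Lemma 10. Each copy has its own probes and discs, and a single object $d$ carries all the labels. Each copy has size $2^{O(k^{1/\alpha})}=m^{O(1)}$. All rungs are closed, so a block has exactly one level of each height in $[k+1]$.

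For each $j\in[m]$ and $(x,y)\in[k]^2$, add a new object with $\mathit{Src}$ at the level of height $x$ in $B_j$. If $(x,y)\in E_j$, give it $\mathit{Tgt}$ at the level of height $y$ in $B_{j+1}$, or at $e$ when $j=m$.

Only the $\mathit{Tgt}$ facts depend on the input, each on a single bit. The database is clean, and all its blocks are certified. By Lemmas 7 and 11, the pair $(d,0)$ is an answer if and only if $E_1,\dots,E_m$ is a positive instance. ∎

## 6 Conclusions and Future Work

The classification of connected $\mathit{datalog}^{\bigcirc}_{lm}$-queries in [2] does not survive the removal of connectedness, even when all predicates are unary. Disconnected queries realise a dense chain of complexities above $\mathsf{AC}^0$, none of which is the complexity of a regular language or an $\mathsf L$-hard problem. Any characterisation of these queries has to account for that chain. We end with some questions.

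1. Is there a gap directly above $\mathsf{AC}^0$? That is, must a query outside $\mathsf{AC}^0$ need depth $(\log n)^{\Omega(1)}$ for infinitely many $n$? Can an irrational exponent occur?
2. Our programs need both $\bigcirc$ and $\bigcirc^-$ to return to an anchor and to follow links. Does the hierarchy persist for linear queries with $\bigcirc$ alone?
3. We do not know whether $Q_\alpha$ is in $\mathsf{NC}^1$. For $\alpha\ge1$, Lemma 5 and Theorem 6 show that it is $\mathsf{NC}^1$-hard. Do these queries have distinct complexities for distinct $\alpha\ge1$?

## A Proofs for Section 3

**Proof of Lemma 4.** Numbers in $\{0,\dots,k\}$ are represented in unary. The tables of the maps $f_i$ are computable in constant depth.

For $0\le j\le k$, put $f_i^j(x)=\min(f_i(x),j)$. For $x\le j$ and $0\le s\le t\le m$, let

$$T_j(s,x,t)=f_t^j\circ\dots\circ f_{s+1}^j(x).$$

Thus $T_0$ is identically $0$, and $T_j(s,x,s)=x$. The input is positive if and only if $T_k(0,1,m)\ge1$. It suffices to compute the table $T_j$ from the table $T_{j-1}$ in constant depth and size $(mk)^{O(1)}$.

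For $s<t$, consider the run that starts with value $x$ at step $s$ and applies $f_{s+1}^j,\dots,f_t^j$. Modify it so that, once it has value $j$ at a step later than $s$, it keeps that value. Let $A_j(s,x,t)$ be the final value of this modified run.

We first compute $A_j$. Put $y=f_{s+1}^j(x)$. If $y=j$, then $A_j(s,x,t)=j$. Otherwise, the run agrees with $T_{j-1}(s+1,y,\cdot)$ until it first reaches $j$. Hence

$$A_j(s,x,t)=\begin{cases}j&\text{if } f_{i+1}\big(T_{j-1}(s+1,y,i)\big)\ge j\text{ for some } s<i<t,\\[2pt] T_{j-1}(s+1,y,t)&\text{otherwise.}\end{cases}$$

We claim that, for $s<t$,

$$T_j(s,x,t)=\min\big(\{A_j(s,x,t)\}\cup\{A_j(i,j,t)\mid s<i<t\}\big).$$

The maps are order-preserving and $j$ is the largest value, so each term on the right is at least $T_j(s,x,t)$. For equality, let $i$ be the last step with $s<i<t$ and $T_j(s,x,i)=j$. The run from step $i$ does not reach $j$ strictly between $i$ and $t$. The modification therefore has no effect on it, and $A_j(i,j,t)=T_j(s,x,t)$. If there is no such $i$, the same argument applies to $A_j(s,x,t)$.

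Both displayed formulas can be evaluated in constant depth and polynomial size. ∎

**Proof of Lemma 5.** Put $k=D+3$. An order-preserving map on $[k]$ is represented by its graph. For adjacent values $x,y$, write $[x\mapsto y]$ for the map that sends $x$ to $y$ and fixes all other values. This map is order-preserving.

Let $\varphi$ be a formula of depth $D'$, and let $a,b\in[k]$ satisfy $b-a\ge D'+2$. We construct a sequence of relations $R(\varphi,a,b)$, whose entries are constants or literals, with the following property. The composed map fixes every value of $[k]$ that is at most $a$ or at least $b$. It sends every value strictly between $a$ and $b$ to $b$ if $\varphi$ is true, and to $a$ otherwise.

- *A literal.* Use one relation. It contains $(x,x)$ for $x\le a$ and for $x\ge b$. For $a<x<b$, it contains $(x,a)$, and it contains $(x,b)$ exactly when the literal is true.
- *A conjunction $\bigwedge_i\varphi_i$.* For each $i$ in turn, apply $[b-1\mapsto b-2]$ and then $R(\varphi_i,a,b-1)$. Finish with $[b-1\mapsto b]$. An interior value is at $b-1$ after each true conjunct, until the first false conjunct sends it to $a$, where it stays.
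- *A disjunction $\bigvee_i\varphi_i$.* For each $i$ in turn, apply $[a+1\mapsto a+2]$ and then $R(\varphi_i,a+1,b)$. Finish with $[a+1\mapsto a]$. An interior value is at $a+1$ after each false disjunct, until the first true disjunct sends it to $b$, where it stays.

Every node contributes one relation, and every node other than the root contributes one more. For the given formula $\varphi$, the sequence

$$\{(1,2)\},\quad R(\varphi,1,k),\quad\{(k,1)\}$$

therefore has $2s+1$ relations. It is a positive instance exactly when $\varphi$ is true. ∎

## B Proofs for Section 5

**Proof of Lemma 11.** The goal predicate is $G$. One group of rules detects databases that are not clean. A second group simulates a finite-state device on clean databases.

*Detecting unclean databases.* Take the following rules for all labels $\lambda\ne\mu$, sign vectors $\sigma\ne\tau$ and markers $M$:

$$
\begin{aligned}
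&G(X)\leftarrow\mathit{Begin}(X)\wedge F(Y), && F(X)\leftarrow\bigcirc F(X),\qquad F(X)\leftarrow\bigcirc^-F(X),\\
&F(X)\leftarrow\lambda(X)\wedge\mu(Z), && F(X)\leftarrow\mathit{Sign}_\sigma(X)\wedge\mathit{Sign}_\tau(X),\\
&F(X)\leftarrow M(X)\wedge\bigcirc F_M(X), && F_M(X)\leftarrow\bigcirc F_M(X),\qquad F_M(X)\leftarrow M(X).
\end{aligned}
$$

They derive $G(d)$ at $\ell$ exactly when $\mathit{Begin}(d,\ell)\in\mathcal D$ and $\mathcal D$ is not clean.

*Walkers.* A *walker* is a nondeterministic device with finitely many states, each of which is *free* or *attached*. In a free state, its position is a moment. In an attached state, its position is an object and a moment.

An instruction from state $s$ to state $s'$ tests that the current moment has some given label $\lambda$. If $s$ is attached, it may also test that the current object has predicates $A_1,\dots,A_j$ at this moment. It then shifts time by some $\delta\in\{-1,0,1\}$. The object is kept if both states are attached, chosen nondeterministically if only $s'$ is attached, and dropped if only $s$ is attached. In the last case we require $j\ge1$. A free state may also accept after testing a label.

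Introduce an IDB $I_s$ for each state, and translate the instructions as follows.

| Instruction | Rule |
|---|---|
| attached to attached | $I_s(X)\leftarrow\lambda(Z)\wedge\bigwedge_iA_i(X)\wedge\bigcirc^\delta I_{s'}(X)$ |
| attached to free | $I_s(X)\leftarrow\lambda(Z)\wedge\bigwedge_iA_i(X)\wedge\bigcirc^\delta I_{s'}(Y)$ |
| free to any state | $I_s(X)\leftarrow\lambda(X)\wedge\bigcirc^\delta I_{s'}(Y)$ |
| accept | $I_s(X)\leftarrow\lambda(X)$ |

These rules are linear and monadic, and the head variable occurs in every body. Induction on derivations and on runs gives the following.

- For attached $s$, the fact $I_s(o)$ is derived at $t$ if and only if the walker can accept from $(s,o,t)$.
- For free $s$, some fact $I_s(o)$ is derived at $t$ if and only if the walker can accept from $(s,t)$.

We add the rule $G(X)\leftarrow\mathit{Begin}(X)\wedge I_{s_0}(Y)$, where $s_0$ is the free initial state.

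It remains to give a walker that, on a clean database and starting at $\ell$, accepts exactly when there is a passable frame at $\ell$ with all blocks certified. It works in three stages.

*Stage 1: the frame.* Staying free, the walker moves right and checks that the labels spell a frame. This is a regular condition. The stage ends at the moment $e$ labelled $\mathit{End}$.

*Stage 2: the certificates.* The walker moves left from $e$ until it reads $\mathit{Begin}$. At every rung or index point $t$ on the way, it does the following.

1. It attaches to an object with $\mathit{Anchor}$ at $t$. If $t$ is a rung, it also tests $P_1,\dots,P_r$. If $t$ is an index point, it tests for the zero vector.
2. It moves left to the opening boundary of the block, and then right to the closing boundary. On the way right, it checks (P) if $t$ is a rung, and the rest of (D1)–(D4) if $t$ is an index point. For (P), it guesses the required $i$-segments and tests the signs on them. For a disc, it keeps the current peg and the markers found so far in its state. Only the presence of atoms has to be tested.
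3. It moves left to a moment at which the object has $\mathit{Anchor}$, and becomes free.

As the database is clean, step 3 returns to $t$. So the walker can complete this stage exactly when all blocks are certified, and it then stands at $\ell$.

*Stage 3: the passage.* The walker is free at a level of the frame. It accepts if this level is labelled $\mathit{End}$. Otherwise, it performs one of the following procedures and repeats.

- *Descent.* If the current moment is a rung, it moves one step left.
- *Link.* It chooses $i\in[r]$ and $(\epsilon,\epsilon')\in\{(1,0),(0,0),(1,1)\}$.
  1. It moves $\epsilon$ steps right, tests that it is at a rung, and attaches to an object with $P_i$ there.
  2. It moves right, without meeting a boundary, to an index or play point. There it reads the sign vector $\sigma$ of the object and becomes free.
  3. It attaches to an object with a sign vector $\sigma'$ at the same point. It requires $\sigma_i>\sigma'_i$ if $(\epsilon,\epsilon')=(1,0)$, and $\sigma_i=\sigma'_i=0$ otherwise.
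  4. It moves left, without meeting a boundary, to a rung at which the new object has $P_i$. It becomes free and moves $\epsilon'$ steps left.
- *Arrow.* It attaches to an object with $\mathit{Src}$ at the current level, and moves right to the next boundary. If that boundary is labelled $\mathit{Sep}$, it may continue over any number of rungs. It then tests $\mathit{Tgt}$ and becomes free.

These procedures realise exactly the descents, links and arrows of the frame. Hence Stage 3 can accept if and only if the frame is passable.

On a database that is not clean, the first group of rules already derives $G(d)$ at $\ell$ whenever $\mathit{Begin}(d,\ell)\in\mathcal D$. Both rules for $G$ require this fact, so the behaviour of the walker on such databases is irrelevant. ∎
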